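\documentclass[11pt]{article}

\usepackage[letterpaper, margin=1in]{geometry}
\usepackage{amsmath, amsthm, amssymb}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}
\theoremstyle{definition}
\newtheorem{alg}[thm]{Algorithm}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\bs}{\boldsymbol}
\newcommand{\unn}[2]{[\![#1,#2]\!]}

\title{A short proof that linearly many permutation tests give exact confidence intervals for balanced experiments with binary outcomes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the outcomes of a randomized experiment are binary, inverting permutation tests gives a confidence interval for the average treatment effect with guaranteed finite-sample coverage. Aronow, Chang, and Lopatto proved that $4n\log_2 n$ tests suffice to compute this interval when $n\ge 15$ subjects are split evenly between treatment and control. We give a short, self-contained proof of their theorem, which also lowers the bound to $2n+2$ for every even $n$. The longest part of the original proof establishes a unimodality property by inductions and separate computations for special cases. We replace that part by a single identity that writes the relevant difference as a sum of nonnegative terms. We also replace the binary search and its feasibility calculations by one pass over an explicit square array of tables for each endpoint.
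\end{abstract}

\section{Introduction}

Many experiments record only whether an event happened to each subject. For such data, the random assignment alone justifies a confidence interval for the average effect of treatment. The interval is defined by a search over all ways of filling in the outcomes that were not seen, so its usefulness depends on how much of this search can be skipped. This article gives a simple argument that almost all of it can be.

\subsection{Statistical Background}

We work in Neyman's finite-population model. Each of $n$ subjects has two fixed potential outcomes in $\{0,1\}$, one under treatment and one under control. A uniformly random set of $m$ subjects is treated, and each subject reveals the outcome belonging to its group. The target is the average over the $n$ subjects of the treated outcome minus the control outcome. The design is \emph{balanced} if $n=2m$, which we assume throughout.

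\subsection{Permutation Intervals}

Filling in the $n$ missing outcomes produces a complete table, under which the law of the difference-in-means estimator is known. A permutation test rejects the table if the observed estimate lies too far in the tails of this law. Rigdon and Hudgens \cite{RH15} proposed reporting the smallest interval $\mathcal I_\alpha$ that contains the average effects of all tables not rejected at level $\alpha$. The true table is rejected with probability at most $\alpha$, so $\mathcal I_\alpha$ has coverage at least $1-\alpha$.

\subsection{Algorithmic Perspective and Main Results}

The cost of finding $\mathcal I_\alpha$ is customarily measured by the number of permutation tests. Rigdon and Hudgens used $O(n^4)$, and Li and Ding \cite{LD16} used $O(n^2)$ for balanced designs. The main theorem of Aronow, Chang, and Lopatto \cite[Theorem 4.1]{ACL25} gives the bound $4n\log_2 n$ for balanced designs with $n\ge15$. Recent work \cite{Zha26,SDT26} still quotes $O(n\log n)$ for this problem, and we know of no proof besides the original one.

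We prove that $2n+2$ tests suffice for every even $n$ (Theorem~\ref{t:main}), which implies their theorem. The only outside fact we use is that binomial coefficients are symmetric and decrease away from the center. The argument is simpler than that of \cite{ACL25} in three respects.

First, both proofs rest on the unimodality of a randomization distribution. In \cite{ACL25} this takes six lemmas, a corollary, and a formula of Copas, with two inductions on $n$ and several parity cases. Here it is read off from one identity (Lemma~\ref{l:unimodal}), with no induction and no cases.

Second, we index tables by the total effect in each of the two groups. These totals range over a square, and at each point of the square a table with the largest $p$-value is given by a closed formula. One pass across the square finds an endpoint of $\mathcal I_\alpha$. There is no binary search, and we never need a criterion for whether a table agrees with the data.

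Third, the algorithm of \cite{ACL25} needs an extra test for tables in which treatment affects nobody. A parity observation shows that this test is redundant, so our algorithm has no exceptional step.

The Monte Carlo procedures of \cite{ACL25}, including the one for unbalanced designs, are separate results that we do not revisit.

\subsection{Outline}

Section~\ref{s:prelim} fixes notation and identifies the ideas taken from earlier work. Section~\ref{s:basic} states three elementary facts about tables. Section~\ref{s:balanced} gives the theorem and the algorithm, and Section~\ref{s:open} lists two questions. Appendices~\ref{a:basic} and~\ref{a:balanced} contain all proofs.

\section{Preliminaries}\label{s:prelim}

\subsection{Notation}

We write $\unn{a}{b}$ for the set of integers from $a$ to $b$, and put $x^+=\max(x,0)$ and $x^-=\max(-x,0)$. Fix $n=2m\ge 2$, a level $\alpha\in(0,1)$, and the observed data. The data consist of outcomes $Y_i\in\{0,1\}$ and assignments $Z_i\in\{0,1\}$, with $Z_i=1$ for exactly the $m$ treated subjects. Let $n_{ab}$ count the subjects with $(Z_i,Y_i)=(a,b)$, and set $\bs n=(n_{11},n_{10},n_{01},n_{00})$. The observed difference in means is $T=(n_{11}-n_{01})/m$. Since each group has size $m$,
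\begin{equation}\label{e:t}
t:=nT=2(n_{11}-n_{01})=n_{11}-n_{10}-n_{01}+n_{00}.
\end{equation}

A \emph{table} $\bs w$ gives each subject a \emph{type} $\bs w_i=(w_i(1),w_i(0))\in\{0,1\}^2$. The \emph{effect} of subject $i$ is $w_i(1)-w_i(0)$, and $\tau(\bs w)$ is the average effect. The \emph{count vector} $\bs v=(v_{11},v_{10},v_{01},v_{00})$ of $\bs w$ lists the number of subjects of each type, so $n\tau=v_{10}-v_{01}$. A table is \emph{possible} if $w_i(Z_i)=Y_i$ for all $i$, and a count vector is possible if it belongs to a possible table.

Let $\bs\sigma$ be uniform among the vectors in $\{-1,1\}^n$ with sum zero. It represents a fresh assignment, with $\sigma_i=1$ meaning treatment. The resulting estimate and the $p$-value of $\bs w$ are
\[
\widetilde T(\bs w)=\frac1m\sum_{\sigma_i=1}w_i(1)-\frac1m\sum_{\sigma_i=-1}w_i(0),
\qquad
p(\bs w)=\P\Big(\big|\widetilde T(\bs w)-\tau(\bs w)\big|\ge\big|T-\tau(\bs w)\big|\Big).
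\]
Relabeling the entries of $\bs w$ does not change $p(\bs w)$, so we also write $p(\bs v)$. A \emph{permutation test} takes a count vector $\bs v$, accepts it if $p(\bs v)\ge\alpha$, and rejects it otherwise. The interval to be computed is $\mathcal I_\alpha(\bs n)=[L_\alpha,U_\alpha]$, where $L_\alpha$ and $U_\alpha$ are the least and greatest values of $\tau(\bs w)$ over possible tables with $p(\bs w)\ge\alpha$.

Finally, the \emph{cell} of a possible table is the pair $(x,y)$, where $x$ is the sum of the effects in the treatment group and $y$ is the sum in the control group. Thus
\[
x=n_{11}-\sum_{Z_i=1}w_i(0),\qquad y=\sum_{Z_i=0}w_i(1)-n_{01},\qquad n\tau(\bs w)=x+y.
\]
The unobserved outcomes in these two sums can be chosen freely, so the set of cells is exactly the $(m+1)\times(m+1)$ square
\[
\mathcal R=\unn{-n_{10}}{n_{11}}\times\unn{-n_{01}}{n_{00}}.
\]

\subsection{Previous Work}

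We borrow several ideas from the papers below. Everything that enters the proof is proved again here.

\subsubsection{Rigdon and Hudgens}

The interval $\mathcal I_\alpha$ is the second of two constructions in \cite{RH15}. The first combines separate prediction sets for $x$ and $y$, which are attributable effects in the sense of Rosenbaum \cite{Ros01}. We use the coordinates of the first construction to compute the second.

\subsubsection{Li and Ding}

Li and Ding showed that, in a balanced design, changing one potential outcome so as to move $\tau$ toward $T$ cannot lower the $p$-value \cite[Lemma A.5]{LD16}. Our Lemma~\ref{l:chain} is their argument, as used in \cite[Theorem A.4]{LD16}, with the cell recorded along the way. Their algorithm also resumes each one-dimensional search where the last one stopped, a device known elsewhere as saddleback search. They run one such sweep for each value of $v_{11}$, whereas we need only one for each endpoint.

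\subsubsection{Aronow, Chang, and Lopatto}

The central insight of \cite{ACL25} is that adding $(1,-1,-1,1)$ to a count vector cannot lower its $p$-value, provided some subject with nonzero effect remains \cite[Lemma 4.2]{ACL25}. We keep this insight and the two-subject coupling that reduces it to unimodality \cite[Lemma B.4]{ACL25}. The statement of our Lemma~\ref{l:unimodal} is a rescaled form of \cite[Lemma B.12]{ACL25}; our contribution is its proof. Our cells are the line segments that they search, written in different coordinates, and the table $\bs w^*$ in the proof of Lemma~\ref{l:chain} is also theirs.

\subsubsection{Later Work}

Zhang \cite{Zha26} obtained $O(\log n)$ tests for balanced Bernoulli and matched-pairs designs, where the estimator is a sum of independent terms. Tail comparisons for such sums, analogous to Lemma~\ref{l:monotone}, appear in \cite[Lemma 3.3]{Zha26} and in work of Sudijono, Dobriban, and Tchetgen Tchetgen \cite[Lemma A.1]{SDT26}. The representation in Lemma~\ref{l:score} is standard; see, for example, \cite[Equation (7)]{SDT26}.

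\section{Basic Properties}\label{s:basic}

The three lemmas of this section are proved in Appendix~\ref{a:basic}. The first rewrites the $p$-value. Define the \emph{score} of subject $i$ by $s_i=w_i(1)+w_i(0)-1$. It is $1$ for type $(1,1)$, $-1$ for type $(0,0)$, and $0$ for the two types with nonzero effect.

\begin{lem}\label{l:score}
For a table $\bs w$, let $X(\bs w)=\sum_{i=1}^n\sigma_is_i$. Then
\[
p(\bs w)=\P\big(|X(\bs w)|\ge|t-n\tau(\bs w)|\big).
\]
\end{lem}

The second singles out one count vector in each cell. For $(x,y)\in\mathcal R$, set
\begin{equation}\label{e:vxy}
\bs v(x,y)=\big(n_{11}+n_{01}-x^+-y^-,\ \ x^++y^+,\ \ x^-+y^-,\ \ n_{10}+n_{00}-x^--y^+\big).
\end{equation}
This describes the tables in which neither group contains effects of both signs.

\begin{lem}\label{l:cancel}
From the count vector of any possible table with cell $(x,y)$, one can reach $\bs v(x,y)$ by adding $(1,-1,-1,1)$ zero or more times, visiting only possible count vectors. In particular, $\bs v(x,y)$ is possible for every $(x,y)\in\mathcal R$.
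\end{lem}

The third joins the estimate to the upper endpoint by a monotone chain of accepted tables.

\begin{lem}\label{l:chain}
The interval $\mathcal I_\alpha(\bs n)$ is well defined and contains $T$. Moreover, with $u=nU_\alpha$, there are integers $x_t\le x_{t+1}\le\dots\le x_u$ such that each $(x_k,k-x_k)$ is the cell of a possible table with $p$-value at least $\alpha$.
\end{lem}

\section{Balanced Experiments}\label{s:balanced}

The following theorem is proved in Appendix~\ref{a:main}.

\begin{thm}\label{t:main}
Let $n=2m\ge2$. For any level $\alpha\in(0,1)$ and any observed counts $\bs n$, Algorithm~\ref{a:sweep} below returns $\mathcal I_\alpha(\bs n)$, and the number of permutation tests it performs is at most
\[
n(U_\alpha-L_\alpha)+n+2\ \le\ 2n+2\ \le\ 4n\log_2n.
\]
\end{thm}

The plan is to decide each cell with one test, and then to cross $\mathcal R$ while keeping the largest accepted value of $x+y$ seen so far. The first step uses the next lemma, proved in Appendix~\ref{a:monotone}.

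\begin{lem}\label{l:monotone}
If $\bs v$ and $\bs v'=\bs v+(1,-1,-1,1)$ are possible count vectors, then $p(\bs v')\ge p(\bs v)$.
\end{lem}

Together, Lemmas~\ref{l:cancel} and~\ref{l:monotone} give
\begin{equation}\label{e:max}
p(\bs w)\le p\big(\bs v(x,y)\big)\qquad\text{for every possible table $\bs w$ with cell $(x,y)$.}
\end{equation}
Only the vectors \eqref{e:vxy} therefore need to be tested.

\begin{alg}\label{a:sweep}
The input is $\alpha$ and $\bs n$. The upper endpoint is computed as follows.
\begin{enumerate}
\item Set $r\leftarrow t$.
\item For $x=-n_{10},\dots,n_{11}$, in increasing order, carry out \emph{round $x$}: as long as $(x,r+1-x)$ lies in $\mathcal R$ and the permutation test accepts $\bs v(x,r+1-x)$, set $r\leftarrow r+1$.
\item Output $r/n$.
\end{enumerate}
For the lower endpoint, run these steps on the counts $(n_{10},n_{11},n_{00},n_{01})$ and negate the output.
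\end{alg}

\begin{remark}
The proof of Lemma~\ref{l:monotone} uses possibility only when $v'_{10}=v'_{01}=0$. This is the case excluded from \cite[Lemma 4.2]{ACL25}, so the same proof recovers that lemma for arbitrary count vectors.
\end{remark}

\begin{remark}
For $\bs n=(2,6,8,0)$ and $\alpha=0.05$, the algorithm makes $16$ tests for the upper endpoint and $2$ for the lower one. It returns $[-14/16,-5/16]$, in agreement with \cite[Table 1]{LD16}. Theorem~\ref{t:main} improves the worst-case bound; we do not claim to use fewer tests than \cite{ACL25} on every input.
\end{remark}

\section{Open Problems}\label{s:open}

We do not know whether a sublinear number of tests suffices under balanced complete randomization, as it does for the designs in \cite{Zha26}. One route would be to locate the largest value of $p(\bs v(x,y))$ on a diagonal $x+y=k$ without visiting each of its cells.

For unbalanced designs the cells still form a rectangle and Lemma~\ref{l:cancel} still holds, but our comparisons of $p$-values use $n=2m$. It would be useful to know whether a bounded number of tests can decide a cell in that setting.

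\appendix

\section{Proofs for Section~\ref{s:basic}}\label{a:basic}

\begin{proof}[Proof of Lemma~\ref{l:score}]
Since $n=2m$ and $\sum_i\sigma_i=0$,
\[
n\widetilde T(\bs w)=\sum_{i=1}^n\big((1+\sigma_i)w_i(1)-(1-\sigma_i)w_i(0)\big)=n\tau(\bs w)+X(\bs w).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:cancel}]
Suppose one group contains a subject of type $(1,0)$ and a subject of type $(0,1)$. Their observed outcomes differ, so flipping their unobserved outcomes gives one subject of type $(1,1)$ and one of type $(0,0)$. The table remains possible and keeps its cell, and its count vector changes by $(1,-1,-1,1)$.

Repeat until no such pair remains. The treatment group then has $x^+$ subjects of type $(1,0)$, with $Y_i=1$, and $x^-$ of type $(0,1)$, with $Y_i=0$. The control group has $y^+$ subjects of type $(1,0)$, with $Y_i=0$, and $y^-$ of type $(0,1)$, with $Y_i=1$. Everyone else has type $(Y_i,Y_i)$. The count vector is therefore \eqref{e:vxy}.
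\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:chain}]
Let $\bs w^*$ be the possible table in which the unobserved outcome of each subject $i$ is $1-Y_i$. By \eqref{e:t}, $n\tau(\bs w^*)=t$. Hence $p(\bs w^*)=1$, which proves the first claim.

Now let $\bs w$ be possible with $n\tau(\bs w)=k>t$. Some subject has a larger effect in $\bs w$ than in $\bs w^*$. Flipping that subject's unobserved outcome gives a possible table $\bs w'$ and lowers one coordinate of the cell by $1$. Exactly one score changes, and it changes by $\pm1$, so $|X(\bs w')|\ge|X(\bs w)|-1$ for every $\bs\sigma$. By Lemma~\ref{l:score},
\[
p(\bs w')=\P\big(|X(\bs w')|\ge k-1-t\big)\ge\P\big(|X(\bs w)|\ge k-t\big)=p(\bs w).
\]
Start from an accepted possible table attaining $U_\alpha$ and apply this step $u-t$ times. The cells visited, read in reverse order, form the required chain.
\end{proof}

\section{Proofs for Section~\ref{s:balanced}}\label{a:balanced}

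\subsection{Proof of Theorem~\ref{t:main}}\label{a:main}

We first deduce the theorem from Lemma~\ref{l:monotone}, through its consequence \eqref{e:max}.

\begin{proof}[Proof of Theorem~\ref{t:main}]
Consider the computation of the upper endpoint, and take $u$ and $x_t\le\dots\le x_u$ from Lemma~\ref{l:chain}. We always have $r\le u$, because $t\le u$ and each later value of $r$ equals $n\tau$ for an accepted possible vector.

We show by induction on $k\in\unn{t}{u}$ that $r\ge k$ at the end of round $x_k$. This is clear for $k=t$. For $k>t$, we have $r\ge k-1$ at the end of round $x_k$, since $x_{k-1}\le x_k$ and $r$ never decreases. That round cannot end with $r=k-1$, because $(x_k,k-x_k)\in\mathcal R$ and $\bs v(x_k,k-x_k)$ is accepted, by Lemma~\ref{l:chain} and \eqref{e:max}. This completes the induction. Taking $k=u$ shows that the output is $U_\alpha$.

Every acceptance raises $r$ by $1$, and every rejection ends one of the $m+1$ rounds. So at most $n(U_\alpha-T)+m+1$ tests are made.

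Exchanging the outcome labels $0$ and $1$, in the data and in all tables, turns $\bs n$ into $(n_{10},n_{11},n_{00},n_{01})$. It negates $T$, $\widetilde T$, and $\tau$, and it preserves possibility and $p$-values. The second run therefore yields $L_\alpha$, using at most $n(T-L_\alpha)+m+1$ tests. Adding the two counts gives the first bound. The second holds because the values of $x+y$ on $\mathcal R$ differ by at most $2m=n$, and the third because $n\ge2$.
\end{proof}

\subsection{Proof of Lemma~\ref{l:monotone}}\label{a:monotone}

Given a finite list of scores $s_i\in\{-1,0,1\}$ and an integer $d$, let $N(d)$ be the number of ways to choose signs $\sigma_i\in\{-1,1\}$, one for each score, so that
\[
\sum_i\sigma_i=0\qquad\text{and}\qquad\sum_i\sigma_is_i=d.
\]

\begin{lem}\label{l:unimodal}
If at least one score is $0$, then $N(d-1)\ge N(d+1)$ for every integer $d\ge0$.
\end{lem}

\begin{proof}
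Let $f_\ell(j)$ be the number of sequences of $\ell\ge 0$ signs with sum $j$. It equals $\binom{\ell}{(\ell+j)/2}$ if $(\ell+j)/2\in\unn{0}{\ell}$, and $0$ otherwise. The function $f_\ell$ is even, and
\begin{equation}\label{e:binom}
f_\ell(j-h)\ge f_\ell(j+h)\qquad\text{for all integers } j,h\ge0,
\end{equation}
because the two arguments have the same parity and $|j-h|\le j+h$.

Suppose the scores $1$, $-1$, and $0$ occur $a$, $b$, and $c+1$ times, respectively. Let $j$ be the sum of the signs on the scores $1$, and let $-k$ be the sum of the signs on the scores $-1$. Then $\sum_i\sigma_is_i=j+k$, and the signs on the zeros must sum to $k-j$. Splitting according to the sign on the last zero gives, for every integer $e$,
\[
N(e)=\sum_{j+k=e}f_a(j)f_b(k)\big[f_c(j-k+1)+f_c(j-k-1)\big].
\]
Take $e=d\pm1$. In each of the two terms, shift either $j$ or $k$ by one so that the constraint becomes $j+k=d$ and the argument of $f_c$ becomes $j-k$. This yields
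\[
N(d\pm1)=\sum_{j+k=d}\big[f_a(j\pm1)f_b(k)+f_a(j)f_b(k\pm1)\big]f_c(j-k).
\]
Subtracting, we get $N(d-1)-N(d+1)=S_{a,b}+S_{b,a}$, where
\[
S_{a,b}=\sum_{j\in\mathbb Z}\big[f_a(j-1)-f_a(j+1)\big]f_b(j-d)f_c(2j-d).
\]
The bracket is an odd function of $j$, so pairing $j$ with $-j$ gives
\[
S_{a,b}=\sum_{j\ge1}\big[f_a(j-1)-f_a(j+1)\big]\big[f_b(j-d)f_c(2j-d)-f_b(j+d)f_c(2j+d)\big].
\]
Both brackets are nonnegative by \eqref{e:binom}. Thus $S_{a,b}\ge0$, and likewise $S_{b,a}\ge0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:monotone}]
The vectors $\bs v$ and $\bs v'$ have the same average effect $\tau$, so they share the threshold $D=|t-n\tau|$. If $D=0$, both $p$-values are $1$. Assume $D\ge1$.

Represent $\bs v$ by any table whose first two types are $(1,0)$ and $(0,1)$, and represent $\bs v'$ by changing these to $(1,1)$ and $(0,0)$. The corresponding sums in Lemma~\ref{l:score} are
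\[
X=\sum_{i\ge3}\sigma_is_i,\qquad X'=X+\sigma_1-\sigma_2.
\]
Since $\bs\sigma$ and $-\bs\sigma$ have the same law, $p(\bs v)=2\P(X\ge D)$ and $p(\bs v')=2\P(X'\ge D)$. Since $n$ and $t$ are even,
\[
X\equiv v_{11}+v_{00}\equiv v_{10}-v_{01}\equiv D\pmod 2.
\]
Hence $X<D\le X'$ exactly when $(\sigma_1,\sigma_2)=(1,-1)$ and $X=D-2$, while $X'<D\le X$ exactly when $(\sigma_1,\sigma_2)=(-1,1)$ and $X=D$. In both events the remaining signs sum to zero. With $N$ formed from the scores $s_3,\dots,s_n$, we obtain
\[
p(\bs v')-p(\bs v)=2\binom{n}{m}^{-1}\big(N(D-2)-N(D)\big).
\]
If one of these scores is $0$, the right side is nonnegative by Lemma~\ref{l:unimodal} with $d=D-1$.

Otherwise $v'_{10}=v'_{01}=0$, so $\tau=0$ and $D=2|n_{11}-n_{01}|$. As $\bs v'$ is possible, $v'_{11}=n_{11}+n_{01}$, so exactly $n_{11}+n_{01}-1$ of the scores $s_3,\dots,s_n$ equal $1$, and the rest equal $-1$. When $\sigma_3+\dots+\sigma_n=0$, we have $X=2j$, where $j$ is the sum of the signs on those scores equal to $1$. Then $j\equiv n_{11}+n_{01}-1\not\equiv D/2\pmod2$. So $N(D)=0$, and the right side is again nonnegative.
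\end{proof}

\end{document}
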